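\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert_{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Delay Distribution and Product Form in Half-Duplex\\ Slotted ALOHA Networks With Asynchronous Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two half-duplex slotted ALOHA nodes with asynchronous traffic, Hashemian and Ashtiani found a product-form steady state, the stability region and the average delay. We derive the entire delay distribution of this network explicitly, throughout its stability region, together with its variance and tail. We then consider any number $N$ of nodes. For $N\ge3$, the product form holds if and only if a node cannot receive a packet while other nodes collide, and in that case we obtain the exact stability region and average delay. When packets are always received, we give product-form bounds that coincide for $N=2$. For such networks we also prove a formula for the average delay with relative error of the order of the largest transmission probability. This last result assumes that the network is stable, that the transmission probabilities are small with sum bounded below one, and that the load of the node is bounded away from zero and one.
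\end{abstract}

\begin{IEEEkeywords}
Slotted ALOHA, delay distribution, product form, stability region, half-duplex, asynchronous traffic.
\end{IEEEkeywords}

\section{Introduction}
Slotted ALOHA lets many simple devices share a channel without a scheduler. Its analysis is difficult because the service rate of each buffer depends on which other buffers are empty. Exact results on delay are rare, and they mostly concern the average. An application with a deadline needs more, namely the probability that a packet is late.

Stability is the better understood question. The authors in \cite{Rao} used dominant systems to obtain the two-node region and bounds for more nodes. In \cite{Szp}, the region for $N$ nodes was expressed through steady-state probabilities of smaller systems, which are unknown in general. The authors in \cite{BMP} proved that treating the queues as independent gives the correct region as $N\to\infty$, for finitely many classes of nodes whose transmission probabilities sum to at most one.

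Regarding delay, the average for two symmetric nodes was found in \cite{Sidi}, and asymmetric two-node systems were treated through boundary value problems in \cite{Nain,DP}. Larger networks are usually analyzed under a decoupling approximation, as in \cite{Dai}. General error bounds for mean-field models, such as those in \cite{Ying}, concern the empirical distribution of the node states rather than the delay of a packet.

The closest work is that of Hashemian and Ashtiani \cite{HA}. Motivated by relay selection, they studied two half-duplex nodes whose arrivals are mutually exclusive. Let $\lambda_i$ and $P_i$ be the arrival and transmission probabilities, and let $\lambda_0$ be the probability of no arrival. Using a theorem from \cite{CMP}, they showed that the queue lengths are independent and geometric with ratios $\lambda_i/(\lambda_0P_i)$. This gives the stability conditions $\lambda_i<\lambda_0P_i$ and the average delays $1/(\lambda_0P_i-\lambda_i)$. They left networks with more nodes open. The delay distribution also needs a further argument, because the interfering queue keeps changing while a packet waits.

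We strengthen the result of \cite{HA} in both respects. With three or more nodes, a packet can arrive while other nodes collide, and we let $\gamma$ be the probability that it is still received. Every value of $\gamma$ gives the model of \cite{HA} when $N=2$. Our contributions are the following.
\begin{itemize}
\item For every stable two-node network, we find the exact delay distribution, its variance and its three possible tail behaviors (Theorem~\ref{th:two}). We know of no earlier explicit delay distribution for two mutually interfering ALOHA queues.
\item For $N\ge3$, we prove that the steady state has product form exactly when $\gamma=0$. In that case we obtain the exact stability region and average delay (Theorem~\ref{th:product} and \eqref{eq:meandelay}).
\item For $\gamma=1$ and every $N$, we give inner and outer stability conditions, and product-form bounds under these conditions. They coincide for $N=2$ (Theorem~\ref{th:bounds}).
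\item For stable networks with $\gamma=1$, small $P_i$ and $\sum_iP_i$ bounded below one, we determine the average delay up to a relative error $O(\max_iP_i)$, and show that the delay is nearly geometric. This holds at every node whose load is bounded away from zero and one (Theorem~\ref{th:many}). The formula is the familiar decoupling approximation, and the contribution is the error bound.
\end{itemize}

Section~\ref{sec:model} describes the network, and Section~\ref{sec:queue} settles when it has product form. Section~\ref{sec:stab} treats the stability region and the average delay, and Section~\ref{sec:dist} the delay distribution. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} concludes.

\section{System Model}\label{sec:model}
The nodes $\I=\{1,\dots,N\}$, $N\ge2$, have infinite first-come first-served buffers and a common receiver. Slot $t$ lasts from time $t$ to time $t+1$. The \emph{input} $\omega_t$ of the slot consists of an index $A\in\I\cup\{0\}$ and bits $b_1,\dots,b_N$, with
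\[
\Pr(A=i)=\lambda_i>0,\qquad \Pr(b_i=1)=P_i\in(0,1).
\]
All these variables are independent, within a slot and across slots. If $A=i\in\I$, a packet is offered to node $i$, and if $A=0$, no packet is offered. We write $\lambda=\sum_{i\in\I}\lambda_i=1-\lambda_0$.

Node $i$ transmits if it is nonempty, $b_i=1$ and $A\ne i$. The last condition is the half-duplex constraint. A packet departs if its node is the only transmitter.

The offered packet joins its queue if at most one node transmits. If two or more nodes transmit, it joins with probability $\gamma\in[0,1]$, independently of everything else. Thus $\gamma=1$ means that reception never fails. The value $\gamma=0$ describes a relay that can decode and cancel one interfering packet, but not a collision. For $N=2$, an arrival and a collision never share a slot, so $\gamma$ plays no role.

The vector $n(t)\in\mathbb Z_{\ge0}^N$ of queue lengths is an irreducible aperiodic Markov chain, whose kernel we call $K$. The network is \emph{stable} if the chain is positive recurrent, and $\pi$ is then its steady-state distribution. A packet that joins in slot $s$ and departs in slot $t$ has delay $t-s$. We write $W_i$ for the steady-state delay of a packet that joins queue $i$, and put
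\[
D_i=\E W_i,\qquad \rho_i=\frac{\lambda_i}{\lambda_0P_i}.
\]

\section{Queueing Theoretic Analysis}\label{sec:queue}
We first compute how far a product of geometric measures is from being invariant. The resulting identity yields both the exact solutions and the bounds.

\subsection{State-Dependent Arrival and Service Rates}
In state $n$, put $v_i=P_i\sgn(n_i)$ and $v=(v_1,\dots,v_N)$. For $i\in\I$ and $k\in(\I\cup\{0\})\setminus\{i\}$, define the polynomials
\begin{align*}
Q_{ik}(v)&=\prod_{l\in\I\setminus\{i,k\}}(1-v_l), &
m_i(v)&=\lambda_0Q_{i0}(v)+\sum_{k\in\I\setminus\{i\}}\lambda_kQ_{ik}(v),\\
C_i(v)&=1-Q_{i0}(v)-\sum_{k\in\I\setminus\{i\}}v_kQ_{ik}(v), &
\alpha_i(v)&=1-(1-\gamma)C_i(v).
\end{align*}
Each is affine in every variable separately, and none involves $v_i$. Here $C_i$ is the probability of a collision given $A=i$. It vanishes identically for $N=2$.

In one slot, queue $i$ grows with probability $\lambda_i\alpha_i$ and shrinks with probability $v_im_i$. Hence a stable network satisfies
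\begin{equation}\label{eq:cut}
\lambda_i\,\E[\alpha_i;\,n_i=k]=P_i\,\E[m_i;\,n_i=k+1],\qquad k\ge0.
\end{equation}
Let $e_i$ be the $i$th unit vector and $\Delta_if(n)=f(n+e_i)-f(n)$.

\begin{lemma}\label{lem:res}
Let $r_i>0$, $p_i=P_ir_i$, $\Phi(n)=\prod_ir_i^{n_i}$, and
\[
R_i(v)=\lambda_i\alpha_i(v)-p_i\Big(\lambda_0Q_{i0}(v)+\sum_{k\in\I\setminus\{i\}}\frac{\lambda_k}{p_k}v_kQ_{ik}(v)\Big).
\]
Then
\begin{equation}\label{eq:res}
\sum_n\Phi(n)\,(Kf-f)(n)=\sum_{i\in\I}\sum_n\Phi(n)\,R_i(v)\,\Delta_if(n)
\end{equation}
for every finitely supported $f$. If all $r_i<1$, this holds for every bounded $f$.
\end{lemma}

\begin{proof}
Split the change of $f$ during a slot into the change due to the arrival, followed by the change due to the departure. An arrival at $i$ from state $n$ contributes $\Delta_if(n)$, with weight $\Phi(n)\lambda_i\alpha_i(v)$.

A departure from $i$ that leaves the network in state $n$ contributes $-\Delta_if(n)$. If the slot has no arrival, it started in $n+e_i$, and the weight is $\Phi(n)r_i\lambda_0P_iQ_{i0}(v)$. If it has an arrival at $k\ne i$, then $n_k\ge1$ and it started in $n+e_i-e_k$. Only one node transmits, so the offered packet is certainly received. The weight is
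\[
\Phi(n)\frac{r_i}{r_k}\sgn(n_k)\,\lambda_kP_iQ_{ik}(v)=\Phi(n)\,p_i\frac{\lambda_k}{p_k}v_kQ_{ik}(v).
\]
Adding the contributions gives \eqref{eq:res}. All sums converge absolutely under either assumption on $f$.
\end{proof}

For the choice $r_i=s\rho_i$ with a common $s>0$, we have $p_i=s\lambda_i/\lambda_0$, and therefore
\begin{equation}\label{eq:ray}
R_i(v)=\lambda_i\big[(1-s)Q_{i0}(v)+\gamma C_i(v)\big].
\end{equation}

\subsection{The Steady-State Distribution}
\begin{theorem}\label{th:product}
(a) Let $\gamma=0$ or $N=2$. The network is stable if and only if $\rho_i<1$ for all $i$, and then
\[
\pi(n)=\prod_{i\in\I}(1-\rho_i)\rho_i^{n_i}.
\]
(b) Let $\gamma>0$ and $N\ge3$. If the network is stable, then $\pi$ is not a product measure.
\end{theorem}

The case $N=2$ of (a) is the result of \cite{HA}.

\begin{proof}
(a) With $s=1$, the right side of \eqref{eq:ray} vanishes. By Lemma~\ref{lem:res}, $\prod_i\rho_i^{n_i}$ is an invariant measure. It is finite exactly when all $\rho_i<1$. An irreducible recurrent chain has only one invariant measure up to scaling, so the chain cannot be positive recurrent when this measure is infinite.

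(b) Suppose that $\pi$ is a product measure. Since $\alpha_i$ and $m_i$ do not involve $n_i$, \eqref{eq:cut} shows that the $i$th marginal is geometric, with some ratio $r_i\in(0,1)$. Apply \eqref{eq:res} to the indicator of a state $n$, and divide by $\Phi(n)$. Since $\sgn(n_i)/r_i=v_i/p_i$, we get
\[
\sum_{i\in\I}\Big(\frac{v_i}{p_i}-1\Big)R_i(v)=0\qquad\text{for all }v\in\prod_{k\in\I}\{0,P_k\}.
\]
The left side is affine in each variable, so it is the zero polynomial. Evaluate it at $v=(1,\dots,1)$. As $N\ge3$, every $Q_{ik}$ vanishes there, so $R_i=\gamma\lambda_i$. The value is $\gamma\sum_i\lambda_i(1/p_i-1)>0$, a contradiction.
\end{proof}

\section{Stability Region and Average Delay}\label{sec:stab}
For $\gamma=0$, the stability region is the polytope $\{\lambda_i<P_i(1-\lambda),\ i\in\I\}$. Under $\pi$, the $v_k$ are independent with means $p_k=\lambda_k/\lambda_0$. Packets therefore join queue $i$ at rate $\lambda_i(1-C_i(p))$, and Little's law gives
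\begin{equation}\label{eq:meandelay}
D_i=\frac{1}{(\lambda_0P_i-\lambda_i)\,(1-C_i(p))},\qquad p=(\lambda_1,\dots,\lambda_N)/\lambda_0.
\end{equation}

For $\gamma=1$, the network is \emph{monotone}: two copies that start in $n\le n'$ and use the same inputs remain ordered. Indeed, their arrivals agree, a queue loses at most one packet per slot, and if $n_i=n_i'$, a departure from $i$ in the larger copy implies one in the smaller copy. In particular, $K$ preserves nondecreasing functions.

We combine monotonicity with Lemma~\ref{lem:res}. Comparing a chain with a tractable measure through the differences $\Delta_iK^tf$ is in the spirit of van Dijk's Markov reward method \cite{vD}. Let $\nu_s$ be the product of the geometric distributions with ratios $s\rho_i$, and put
\[
\Gamma=\max_{i\in\I}\ \sum_{S\subseteq\I\setminus\{i\},\ |S|\ge2}\ \prod_{k\in S}\frac{P_k}{1-P_k}.
\]
Note that $\Gamma=0$ for $N=2$.

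\begin{theorem}\label{th:bounds}
Let $\gamma=1$.

(a) If the network is stable, then all $\rho_i<1$, $\pi$ stochastically dominates $\nu_1$, and $D_i\ge(\lambda_0P_i-\lambda_i)^{-1}$.

(b) If $(1+\Gamma)\rho_i<1$ for all $i$, then the network is stable, $\nu_{1+\Gamma}$ stochastically dominates $\pi$, and
\[
D_i\le\Big(\frac{\lambda_0P_i}{1+\Gamma}-\lambda_i\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
Let $f$ be bounded and nondecreasing, so that $\Delta_iK^tf\ge0$ for all $t$.

(a) Take $s\le1$ with $s\max_i\rho_i<1$. By \eqref{eq:ray}, $R_i\ge0$. Applying \eqref{eq:res} to $K^tf$ shows that $\nu_sK^tf$ is nondecreasing in $t$. Hence $\nu_sf\le\pi f$. If $\max_i\rho_i\ge1$, then letting $s\uparrow1/\max_i\rho_i$ would make some queue infinite almost surely under $\pi$. So $\max_i\rho_i<1$, and we may take $s=1$.

(b) The ratio $C_i(v)/Q_{i0}(v)$ is the $i$th sum in the definition of $\Gamma$, with $v_k$ in place of $P_k$. It is thus at most $\Gamma$, and $R_i\le0$ for $s=1+\Gamma$. Consequently $K^tf(0)\le\nu_sK^tf\le\nu_sf$ for all $t$. The laws of the chain started empty are therefore tight, so the chain is positive recurrent, and $\pi f\le\nu_sf$.

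The delay bounds follow from Little's law.
\end{proof}

\section{Delay Distribution}\label{sec:dist}
\subsection{Two Nodes}
Let $N=2$ and $\rho_1,\rho_2<1$. By symmetry, it suffices to consider node 1. Put $\rho=\rho_2$, $\sigma=\sqrt{\rho}$, and
\begin{gather*}
\theta_i=1-P_i(1-\rho_i),\qquad \mu=\lambda_0P_1-\lambda_1,\qquad \kappa=2-1/\theta_1<1,\\
d=\lambda_0P_2\theta_1,\qquad a=1-\mu\theta_2-d(1+\rho),\qquad z(\varphi)=a+2d\sigma\cos\varphi .
\end{gather*}
When $|\kappa|>\sigma$, also put $z_*=a+d(\kappa+\rho/\kappa)$. Since $\mu=\lambda_0(1-\theta_1)$, we have
\begin{equation}\label{eq:id}
\mu P_2=d(1-\kappa).
\end{equation}

\begin{theorem}\label{th:two}
In every stable two-node network, the following hold.

(a) For every integer $t\ge0$,
\begin{equation}\label{eq:law}
\begin{split}
\Pr(W_1>t)={}&\frac{2\rho(1-\rho)(1-\kappa)^2}{\pi\mu}\int_0^\pi
\frac{(1-z(\varphi))\,z(\varphi)^t\,\sin^2\varphi\ \mathrm d\varphi}
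{(1+\rho-2\sigma\cos\varphi)^2\,(\kappa^2+\rho-2\kappa\sigma\cos\varphi)}\\
&+\frac{(1-\rho)(\kappa^2-\rho)}{\mu(\kappa-\rho)^2}\,(1-z_*)\,z_*^t,
\end{split}
\end{equation}
where $\pi$ denotes the usual constant, and the last term is present only if $|\kappa|>\sigma$.

(b) Let $\xi$ be the root in $(0,1)$ of $\mu\theta_2\xi=d(1-\xi)(1-\rho\xi)$. Then $\E W_1=1/\mu$ and
\[
\Var W_1=\frac{1-\mu+2\chi}{\mu^2},\qquad
\chi=\frac{(1-\theta_2)(1-\kappa)\,\rho\,\xi(1-\xi)}{\theta_2(1-\kappa\xi)(1-\rho\xi)}>0 .
\]

(c) As $t\to\infty$, $\Pr(W_1>t)$ is asymptotic to a positive constant times
\[
z_*^t\ \text{ if }\kappa>\sigma,\qquad
t^{-1/2}z(0)^t\ \text{ if }\kappa=\sigma,\qquad
t^{-3/2}z(0)^t\ \text{ if }\kappa<\sigma .
\]
\end{theorem}

The proof reduces the delay to the lifetime of a killed birth--death chain, which we diagonalize in the manner of Karlin and McGregor \cite{KM}.

\begin{proof}
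\emph{Step 1: reduction to one dimension.}
Let $\pi_2(k)=(1-\rho)\rho^k$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $\ell^2(\pi_2)$. Put $h(0)=\theta_2+P_2$ and $h(k)=\theta_2$ for $k\ge1$.

Tag a packet that arrives at node 1 in slot 0. The state $n(0)$ has the product law of Theorem~\ref{th:product}. Node 1 is silent in this slot, so a nonempty node 2 loses a packet with probability $P_2$. Thus $n_2(1)$ has law $\pi_2(k)h(k)$ and is independent of $n_1(0)$.

Until the tagged packet leaves, node 1 is nonempty. Consider the system in which node 1 is kept nonempty from slot 1 on, and let $S_t$ be the number of its departures in slots $1,\dots,t$. Then $S_t$ is independent of $n_1(0)$, and $W_1>t$ exactly when $S_t\le n_1(0)$. Hence
\[
\Pr(W_1>t)=\E\rho_1^{S_t}=\langle h,M^t\one\rangle .
\]
Here $M$ is the transition matrix of queue 2 in that system, with each departure from node 1 given weight $\rho_1$.

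Queue 2 grows when $A=2$, and node 1 then has a departure with probability $P_1$. Queue 2 shrinks when node 2 transmits and node 1 is either silent by choice or receiving. Using $\lambda_1=\lambda_0P_1\rho_1$, we get
\[
M(k,k+1)=\lambda_2(1-P_1+P_1\rho_1)=\rho d,\qquad
M(k+1,k)=P_2\big(\lambda_0(1-P_1)+\lambda_1\big)=d .
\]
The departure probability of node 1 is $P_1m_1=\lambda_0P_1h(k)$, so
\begin{equation}\label{eq:kill}
(I-M)\one=\mu h .
\end{equation}
With \eqref{eq:id}, this gives $M(k,k)=a$ for $k\ge1$ and $M(0,0)=a+d\kappa$. All entries are nonnegative, and $a\ge\lambda_1(1-P_2)>0$. The matrix $M$ is self-adjoint on $\ell^2(\pi_2)$. Its row sums are at most $1-\mu\theta_2$, so its norm is less than one. By \eqref{eq:kill},
\begin{equation}\label{eq:quad}
\Pr(W_1>t)=\mu^{-1}\langle\one,(I-M)M^t\one\rangle .
\end{equation}

\emph{Step 2: proof of (a).}
The isometry $f\mapsto(\sqrt{\pi_2(k)}f(k))_{k\ge0}$ onto $\ell^2$ sends $\one$ to $\sqrt{1-\rho}\,(\sigma^k)_k$ and $M$ to $aI+d\sigma J$. The matrix $J$ has ones next to the diagonal, $J(0,0)=\beta:=\kappa/\sigma$, and zeros elsewhere. Let $u=(1,0,0,\dots)$, which is a cyclic vector for $J$. For $0<|\zeta|<1$,
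\begin{equation}\label{eq:resolvent}
(\zeta+\zeta^{-1}-J)(\zeta^k)_k=(\zeta^{-1}-\beta)\,u .
\end{equation}
So the spectral measure $\Sigma$ of $J$ at $u$ satisfies
\[
\int\frac{\Sigma(\mathrm dx)}{\zeta+\zeta^{-1}-x}=\frac{\zeta}{1-\beta\zeta}.
\]
By Stieltjes inversion, $\Sigma$ consists of the measure
\[
\frac2\pi\,\frac{\sin^2\varphi\ \mathrm d\varphi}{1-2\beta\cos\varphi+\beta^2},\qquad x=2\cos\varphi,\quad 0<\varphi<\pi,
\]
and, if $|\beta|>1$, an atom of mass $1-\beta^{-2}$ at $\beta+\beta^{-1}$.

Since $\kappa\neq1$, the point $\sigma+\sigma^{-1}$ is outside the spectrum of $J$. Taking $\zeta=\sigma$ in \eqref{eq:resolvent} gives $(\sigma^k)_k=(1-\kappa)(1+\rho-\sigma J)^{-1}u$. Hence \eqref{eq:quad} becomes
\[
\Pr(W_1>t)=\frac{(1-\rho)(1-\kappa)^2}{\mu}\int\frac{(1-a-d\sigma x)(a+d\sigma x)^t}{(1+\rho-\sigma x)^2}\,\Sigma(\mathrm dx).
\]
At the atom, $a+d\sigma x=z_*$ and $1+\rho-\sigma x=(1-\kappa)(1-\rho/\kappa)$. Substituting $\Sigma$ gives \eqref{eq:law}.

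\emph{Step 3: proof of (b).}
Summing \eqref{eq:quad} over $t$ gives $\E W_1=1/\mu$. Summing it with weights $t+1$ gives
\[
\tfrac12\E[W_1(W_1+1)]=\mu^{-1}\langle\one,f\rangle,\qquad f=(I-M)^{-1}\one .
\]
By the choice of $\xi$, the vector $(I-M)(\xi^k)_k$ vanishes for $k\ge1$ and equals $d(1-\kappa\xi)/\xi$ at $k=0$. Together with \eqref{eq:id} and \eqref{eq:kill}, this yields
\[
f(k)=\frac1{\mu\theta_2}\Big(1-\frac{(1-\kappa)\xi}{1-\kappa\xi}\,\xi^k\Big).
\]
Now $\langle h,f\rangle=1/\mu$ by \eqref{eq:kill}. Direct summation gives
\[
\langle\one-h,\one\rangle=0,\qquad
\langle\one-h,(\xi^k)_k\rangle=-\frac{(1-\theta_2)\rho(1-\xi)}{1-\rho\xi}.
\]
Hence $\langle\one,f\rangle=(1+\chi)/\mu$, and the variance follows.

\emph{Step 4: proof of (c).}
Since $a>0$, the function $|z(\varphi)|$ has a unique, nondegenerate maximum at $\varphi=0$. The factor multiplying $z(\varphi)^t$ in the integrand of \eqref{eq:law} is bounded. As $\varphi\to0$, it is asymptotic to a positive multiple of $\varphi^2$ if $\kappa\ne\sigma$, and has a positive limit if $\kappa=\sigma$. By Laplace's method, the integral is asymptotic to a positive multiple of $t^{-3/2}z(0)^t$ or $t^{-1/2}z(0)^t$, respectively.

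If $\kappa>\sigma$, then $z_*>z(0)$, and the last term of \eqref{eq:law} dominates. If $\kappa<-\sigma$, then $z_*<z(0)$, while $z_*=M(0,0)+d\rho/\kappa>-d\sigma>-z(0)$. In that case the last term is negligible.
\end{proof}

A geometric delay with mean $1/\mu$ has variance $(1-\mu)/\mu^2$. So the true delay is always more variable, although the two queue lengths are independent and geometric at each fixed time.

\subsection{Many Nodes}
For $\gamma=1$ and $N\ge3$ there is no product form. The delay can still be determined accurately when each node transmits rarely. Put $\epsilon=\max_iP_i$.

\begin{theorem}\label{th:many}
For each $\delta\in(0,1/2)$ there is an $\epsilon_0>0$ with the following property. Consider a stable network with $\gamma=1$, $\sum_iP_i\le1-\delta$, $\epsilon\le\epsilon_0$ and $\lambda\le1/e$. Let $y_*\in(0,1]$ solve $y_*e^{-y_*}=\lambda$. Suppose that node $j$ satisfies
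\[
\delta\le\lambda_je^{y_*}/P_j\le1-\delta,
\]
and put $\mu_j=P_je^{-y_*}-\lambda_j$. Then
\[
D_j=\frac{1+O(\epsilon)}{\mu_j},\qquad
\Pr(W_j>t)=(1-\mu_j)^t+O\big(\epsilon(1+\mu_jt)\big)\quad(t\ge0).
\]
The implied constants depend only on $\delta$.
\end{theorem}

The other nodes may have any loads compatible with stability. If all $P_i$ are of order $1/N$, the average delay is of order $N$, and the theorem determines it to within a bounded number of slots.

In the rest of this section, the network is stable, $\gamma=1$, $\sum_iP_i\le1-\delta$ and $\epsilon\le\delta/2$. Summing \eqref{eq:cut} gives $\lambda_i=\E[v_im_i]\le P_i$. Put $c=\delta/(4e)$. We first bound the total effect of one extra packet.

\begin{lemma}\label{lem:contr}
Two copies of the network that start in $n$ and $n'$ and use the same inputs satisfy, for all $j$ and $t$,
\begin{align}
\sum_{s\ge0}\E\norm{v(s)-v'(s)}&\le\norm{n-n'}/c,\label{eq:c1}\\
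\E|n_j(t)-n_j'(t)|&\le|n_j-n_j'|+P_j\norm{n-n'}/c .\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
By the triangle inequality along a shortest lattice path, we may assume $n'=n+e_i$. The copies then stay ordered.

Let $\Lambda(v)=\sum_kv_km_k(v)$ be the probability of a departure. On the box $0\le v_l\le P_l$, we have $\sum_lv_l/(1-v_l)\le1-\delta/2$. Since $1-x\ge e^{-x/(1-x)}$, this also gives $Q_{kr}\ge1/e$. Therefore
\[
\frac{\partial\Lambda}{\partial v_k}
=\sum_{r\in(\I\cup\{0\})\setminus\{k\}}\lambda_rQ_{kr}(v)\Big(1-\sum_{l\in\I\setminus\{k,r\}}\frac{v_l}{1-v_l}\Big)
\ge(1-\lambda_k)\frac{\delta}{2e}\ge c .
\]
The arrivals of the two copies agree, so
\[
0\le\E\norm{n'(t)-n(t)}=1-\sum_{s<t}\E[\Lambda(v'(s))-\Lambda(v(s))]
\le1-c\sum_{s<t}\E\norm{v'(s)-v(s)} .
\]
This proves \eqref{eq:c1}. The conditional drift of $n_j'-n_j$ in one slot is
\[
v_jm_j(v)-v_j'm_j(v')\le P_j\big(m_j(v)-m_j(v')\big)\le P_j\norm{v-v'} .
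\]
Summing over the slots and using \eqref{eq:c1} proves \eqref{eq:c2}.
\end{proof}

We construct the stationary process as in Loynes \cite{Loynes}. Start the network empty at time $-T$ and let $T\to\infty$. By monotonicity, $n(t)$ increases to a limit, which has law $\pi$ and is a function of $(\omega_s)_{s<t}$.

For this process and $t\ge0$, let $X_t$ be $n_j(t)$ minus the number of arrivals at $j$ in slots $0,\dots,t-1$. Equivalently, $X_t$ is $n_j(0)$ minus the number of departures from $j$ in these slots. The next lemma uses the resampling idea of Efron and Stein \cite{ES}.

\begin{lemma}\label{lem:cov}
Let $j$ be any node. Suppose that $|g(v)-g(v')|\le\norm{v-v'}$, and that $f:\mathbb Z\to\mathbb R$ is bounded and $1$-Lipschitz. Then, for all $t\ge0$,
\[
\big|\Cov\big(g(v(t)),f(X_t)\big)\big|\le32P_j/c^2 .
\]
\end{lemma}

\begin{proof}
Put $U=g(v(t))$ and $V=f(X_t)$. For a given $s<t$, let primes denote the quantities obtained by replacing $\omega_s$ with an independent copy $\omega_s'$. Let $\E_s$ be expectation given $(\omega_r)_{r\le s}$ and $\omega'_s$. Expand $U$ and $V$ into martingale differences with respect to the inputs. Orthogonality of these differences gives
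\begin{equation}\label{eq:mart}
\Cov(U,V)=\frac12\sum_{s=-\infty}^{t-1}\E\big[\E_s[U-U']\;\E_s[V-V']\big].
\end{equation}

We have $\norm{n(s+1)-n'(s+1)}\le4$. Let $B_s$ be the event that $\omega_s$ or $\omega'_s$ has $A=j$ or $b_j=1$. Then $\Pr(B_s)\le4P_j$. Outside $B_s$, node $j$ has no arrival or departure in slot $s$ in either copy. On $B_s$, its two queue lengths at time $s+1$ differ by at most two, and its arrival counts by at most one. By \eqref{eq:c2},
\[
|\E_s[V-V']|\le3\cdot\one_{B_s}+4P_j/c .
\]

Let $\psi_r(n,n')=\E\norm{v(r)-v'(r)}$ for copies started in $n$ and $n'$ with common inputs. Then
\[
|\E_s[U-U']|\le\psi_{t-s-1}\big(n(s+1),n'(s+1)\big).
\]
By stationarity, the law of $(n(s+1),n'(s+1),\one_{B_s})$ does not depend on $s$. We may therefore sum the functions $\psi_r$ inside a single expectation, where \eqref{eq:c1} bounds their sum by $4/c$. The absolute value of \eqref{eq:mart} is thus at most $(2/c)(12P_j+4P_j/c)\le32P_j/c^2$.
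\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
\emph{Step 1: the mean service rate.}
Let $y=\sum_iv_i$ and $\bar y=\E y\le1-\delta$. Applying Lemma~\ref{lem:cov} with $t=0$ to each node gives
\[
\Var y=\sum_iP_i\Cov(y,\sgn(n_i))=O(\epsilon).
\]
Since $\sum_lv_l^2\le\epsilon$ and $\lambda_i\le\epsilon$, we have $m_i(v)=e^{-y}+O(\epsilon)$ uniformly. Taylor expansion around $\bar y$ now gives
\[
\lambda=\sum_i\E[v_im_i]=\bar ye^{-\bar y}+O(\epsilon),\qquad
\bar m:=\E m_j=e^{-\bar y}+O(\epsilon).
\]
The function $ye^{-y}$ is concave and strictly increasing on $[0,1]$. Its chord between $\bar y$ and $y_*$ is therefore at least as steep as its chord between $1-\delta$ and $1$. Hence $\bar y=y_*+O(\epsilon)$ and $\bar m=e^{-y_*}+O(\epsilon)$.

Put $\bar\rho=\lambda_j/(P_j\bar m)$ and $\bar\mu=P_j\bar m-\lambda_j$. By assumption, both $\lambda_j$ and $\mu_j$ are at least $\delta P_j/e$. For $\epsilon_0$ small enough, it follows that
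\begin{equation}\label{eq:bar}
\delta/2\le\bar\rho\le1-\delta/2,\qquad \bar\mu=\mu_j(1+O(\epsilon)).
\end{equation}

\emph{Step 2: the average delay.}
By \eqref{eq:cut},
\begin{equation}\label{eq:tail}
\lambda_j\Pr(n_j\ge k)=P_j\,\E[m_j;\,n_j\ge k+1].
\end{equation}
Sum this over $0\le k<L$, and apply Lemma~\ref{lem:cov} with $g=m_j$:
\[
\lambda_j\E\min(n_j+1,L)=P_j\E[m_j\min(n_j,L)]=P_j\bar m\,\E\min(n_j,L)+O(P_j^2).
\]
That is, $\bar\mu\,\E\min(n_j,L)=\lambda_j\Pr(n_j<L)+O(P_j^2)$, uniformly in $L$. Letting $L\to\infty$ gives $\bar\mu\,\E n_j=\lambda_j(1+O(\epsilon))$. Little's law and \eqref{eq:bar} prove the first claim.

\emph{Step 3: the distribution.}
Let $F_t(k)=\Pr(X_t\ge k)$. By \eqref{eq:tail} and Lemma~\ref{lem:cov}, $F_0(k+1)=\bar\rho F_0(k)+O(\epsilon)$. Since $F_0(0)=1$, \eqref{eq:bar} gives $F_0(k)=\bar\rho^k+O(\epsilon)$ uniformly in $k\ge0$.

If $X_t\ge1$, node $j$ is nonempty at time $t$. For $k\ge1$, Lemma~\ref{lem:cov} therefore gives
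\begin{align*}
F_{t+1}(k)&=F_t(k)-P_j\,\E[m_j(v(t));\,X_t=k]\\
&=(1-P_j\bar m)F_t(k)+P_j\bar m\,F_t(k+1)+O(\epsilon P_j).
\end{align*}
Without the error term, this recursion takes convex combinations and is solved by $\bar\rho^k(1-\bar\mu)^t$. By induction on $t$, uniformly in $k\ge1$,
\[
F_t(k)=\bar\rho^k(1-\bar\mu)^t+O\big(\epsilon(1+P_jt)\big).
\]

A packet that leaves node $j$ in slot $t$ has delay greater than $t$ exactly when it was present at time 0, that is, when $X_t\ge1$. By stationarity, packets with delay greater than $t$ leave at rate $\lambda_j\Pr(W_j>t)$. Hence
\[
\Pr(W_j>t)=\frac{P_j}{\lambda_j}\,\E[m_j(v(t));\,X_t\ge1]
=\frac{F_t(1)}{\bar\rho}+O(\epsilon)
=(1-\bar\mu)^t+O\big(\epsilon(1+\mu_jt)\big).
\]
Finally, $|(1-\bar\mu)^t-(1-\mu_j)^t|\le t|\bar\mu-\mu_j|=O(\epsilon\mu_jt)$.
\end{proof}

\section{Numerical Results}\label{sec:num}
The values in this section are rounded evaluations of the formulas above. Table~\ref{tab:two} compares Theorem~\ref{th:two} with a geometric delay of the same mean. In its first two rows, raising $P_2$ leaves the average delay of node 1 unchanged, but increases its variance and slows the decay of its tail. The average alone does not show this cost of a more aggressive neighbor.

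\begin{table}[!ht]
\centering
\caption{Delay of node 1 for $N=2$ and $\lambda_1=\lambda_2=1/4$}
\label{tab:two}
\begin{tabular}{c|c|cc|cc}
 & & \multicolumn{2}{c|}{Variance} & \multicolumn{2}{c}{Order of the tail}\\
$(P_1,P_2)$ & $D_1$ & exact & geometric & exact & geometric\\ \hline
$(0.8,0.6)$ & $6.67$ & $39.8$ & $37.8$ & $t^{-3/2}\,0.863^t$ & $0.85^t$\\
$(0.8,0.8)$ & $6.67$ & $43.9$ & $37.8$ & $t^{-3/2}\,0.883^t$ & $0.85^t$\\
$(0.6,0.8)$ & $20$ & $406.6$ & $380$ & $0.953^t$ & $0.95^t$
\end{tabular}
\end{table}

For three nodes with $P_i=0.2$ and $\lambda_i=0.1$, formula \eqref{eq:meandelay} gives $D_i\approx25.5$ when $\gamma=0$. When $\gamma=1$, we have $\Gamma=1/16$, and Theorem~\ref{th:bounds} gives $25\le D_i\le31.5$.

Finally, take $\gamma=1$, $P_i=0.8/N$ and $\lambda_i=0.3/N$. As $N\to\infty$, $(1+\Gamma)\rho_i$ tends to about $0.76$, so the network is stable for large $N$ by Theorem~\ref{th:bounds}. Here $y_*\approx0.489$, and Theorem~\ref{th:many} gives
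\[
D_i=\frac{N}{0.8e^{-y_*}-0.3}+O(1)\approx5.25N .
\]
Applying the two-node formula to this network would give only about $3.85N$.

\section{Conclusion}\label{sec:con}
We derived the exact delay distribution of the two-node half-duplex slotted ALOHA network with asynchronous traffic. For more nodes, we showed that the product form persists exactly when collisions prevent reception. When reception never fails, we obtained product-form bounds and, under the assumptions of Theorem~\ref{th:many}, the average delay up to a relative error $O(\max_iP_i)$. We have not found an exact delay formula for $N\ge3$ and $\gamma>0$. That problem remains open, as does the extension of Theorem~\ref{th:many} to $\sum_iP_i\ge1$.

\end{document}
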